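# A SUBLINEAR TIME CORESET FOR METRIC NETWORK DESIGN WITH LARGE MINIMUM DEGREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an $n$-point metric space accessed through a distance oracle. Czumaj and Sohler showed that $\widetilde O_\varepsilon(n^2/k)$ queries suffice to estimate the cost of its $k$-nearest neighbor graph within a factor $1\pm\varepsilon$. In that graph every point selects its edges independently of the others. We show that the same number of queries suffices for global optimization problems, including NP-hard ones.

In $O(n^2\log n/k)$ time we compute a weighted sample of $\widetilde O_\varepsilon(n/k)$ points. With high probability it preserves, within $1\pm\varepsilon$, the optimum of all problems in a broad class of undirected network design problems that require minimum degree at least $k$. The class contains the minimum cost $k$-vertex-connected and $k$-edge-connected spanning subgraph problems, without parallel edges. Their optima can therefore be estimated with $\widetilde O_\varepsilon(n^2/k)$ queries, if computation on the sample is not restricted. For the class as a whole and fixed $\varepsilon$, the sample size and the number of queries are optimal up to logarithmic factors.

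For two problems we obtain a $(1\pm\varepsilon)$-estimate in total *time* $\widetilde O_\varepsilon(n^2/k)$, with nearly matching lower bounds. These are the cheapest $k$-regular bipartite graph, for every $k$, and the cheapest $k$-edge-connected graph, for $k\ge n^{2/3}\,\mathrm{poly}(\log n/\varepsilon)$.

**Key words.** sublinear algorithms, network design, coresets, nearest neighbors

## 1. Introduction

Many methods for analyzing a set of objects first join each object to $k$ nearby ones. The simplest choice is the directed $k$-nearest neighbor ($k$-NN) graph, but applications often need more. Semi-supervised learning benefits from undirected graphs with prescribed degrees [17]. Isometric embedding needs a connected graph, which has led to the use of $k$-connected neighborhood graphs [25]. Finding the cheapest graph with such a property is a classical problem of network design.

Czumaj and Sohler [12] viewed the $k$-NN graph as the cheapest directed graph of outdegree $k$. They proved that $\widetilde\Theta_\varepsilon(n^2/k)$ distance queries are necessary and sufficient to estimate its cost within $1\pm\varepsilon$. Their broader question was which basic quantities of a large metric space can be recovered from random samples.

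Their algorithms use the fact that the cost is a sum over points, where each term can be computed from one row of the distance matrix. This already fails for the cheapest undirected graph of minimum degree $k$, since an edge serves both its endpoints. Connectivity requirements make the problem NP-hard. We prove that the bound $n^2/k$ survives both changes.

### 1.1. Our results

All graphs are simple, undirected, and have the point set $X$ as vertex set. Our results apply to problems in which the degree requirement accounts for all but a linear number of edges.

**Definition 1.1.** A nonempty family $\mathcal P$ of graphs on $X$ is a *$(\kappa,a)$-design problem* if

1. every member has minimum degree at least $\kappa$,
2. $\mathcal P$ is closed under adding edges, and
3. whenever $G\subseteq H\in\mathcal P$ and $G$ has minimum degree at least $\kappa$, one can add at most $an$ edges of $H$ to $G$ to obtain a member of $\mathcal P$.

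We write $\mathtt{opt}_{\mathcal P}(d)$ for the least total edge length of a member of $\mathcal P$ in the metric $d$.

Minimum degree $k$, $k$-vertex-connectivity and $k$-edge-connectivity are $(k,10)$-design problems. Lemma 2.2 proves this and gives more examples.

For a map $\pi:X\to X$, let $d_\pi(u,v)=d(\pi(u),\pi(v))$. The space $(X,d_\pi)$ consists of the points of $\pi(X)$ taken with multiplicities. Our main result is the following coreset theorem.

**Theorem 1.2.** *Let $1\le k<n$, $a\ge1$ and $0<\varepsilon\le\frac14$. In $O(n^2\log n/k)$ time, a randomized algorithm computes a map $\pi:X\to X$ with*
$$|\pi(X)|=O\Big(\frac{a\log^4n}{\varepsilon^5}\cdot\frac nk\Big).$$
*With probability at least $1-1/n$, simultaneously for all $\kappa\ge k$ and all $(\kappa,a)$-design problems $\mathcal P$,*
$$|\mathtt{opt}_{\mathcal P}(d_\pi)-\mathtt{opt}_{\mathcal P}(d)|\le\varepsilon\cdot\mathtt{opt}_{\mathcal P}(d).$$

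The error is purely relative, and nothing is assumed about the dimension or the spread of the metric. Querying all distances in $\pi(X)$ determines $d_\pi$. Since $|\pi(X)|\le n$, we obtain the following.

**Corollary 1.3.** *With $\widetilde O_\varepsilon(n^2/k)$ queries and unrestricted computation, one can estimate within $1\pm\varepsilon$, with probability at least $1-1/n$, the optima of all $(k,10)$-design problems. These include the costs of the cheapest $k$-vertex-connected and $k$-edge-connected graphs. If $k\ge\varepsilon^{-10}\log^7n$, then $O(n^2\log n/k)$ queries suffice.*

One can also run any approximation algorithm for metric instances on $d_\pi$, losing only a factor $1\pm\varepsilon$ in the estimate. For two problems we show that the whole computation takes sublinear time.

In the first, $X$ consists of $n/2$ red and $n/2$ blue points, and we seek the cheapest $k$-regular bipartite graph between the colors. This is optimal transport with capacity constraints [19]: a point may send at most a $1/k$ fraction of its mass to any one destination.

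**Theorem 1.4.** *For every $1\le k\le n/2$, the cost of the cheapest $k$-regular red-blue graph can be estimated within $1\pm\varepsilon$, with probability at least $\frac23$, in $\widetilde O_\varepsilon(n^2/k)$ time.*

**Theorem 1.5.** *There is a constant $C_0$ such that for $C_0\varepsilon^{-4}n^{2/3}\log^3n\le k<n$, the cost of the cheapest $k$-edge-connected graph can be estimated within $1\pm\varepsilon$, with probability at least $\frac23$, in $\widetilde O_\varepsilon(n^2/k)$ time.*

The hard instances of [12] show that these bounds are close to optimal.

**Theorem 1.6.** *If $k+1$ divides $n$, there is a metric on which every map with the guarantee of Theorem 1.2 has $|\pi(X)|\ge(1-\varepsilon)n/(k+1)$. Moreover, $\Omega(n^2/k)$ queries are needed to estimate within $1\pm\frac12$, with probability $\frac23$, the cost of the cheapest*

- *(a) graph of minimum degree at least $k$, if $k+1$ divides $n$;*
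- *(b) $k$-regular red-blue graph, if $k\ge2$ and $2k$ divides $n$;*
- *(c) $k$-vertex-connected or $k$-edge-connected graph, if $k\ge4n^{2/3}$ is a square and $n/(k+1)\ge3$ is an integer.*

We do not determine the query complexity of the two connectivity problems for $k$ well below $n^{2/3}$.

### 1.2. Our techniques

Two simple approaches fail. A uniform sample cannot tell a tight cluster of $k+1$ points from one of $k$ points, although only the second needs long edges to reach degree $k$. Moving every point to the nearest of $\widetilde O(n/k)$ random landmarks keeps such counts exact. But it moves points about as far as their median neighbor, and so it can lose a constant factor.

**The construction.** We combine the two. We classify points by their nearest landmark and their distance to it. We then sample within each class, keeping its total weight exact. This is the ring sampling of Chen [7], with sampling rates proportional to the distance. Errors are charged to the distances to median neighbors, as in [12].

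**Reduction to degrees.** The long edges of a solution barely change in length, so we keep them. By Definition 1.1, the short edges can be replaced by any other short edges with the same degrees, after which a cheap completion restores feasibility. This use of a degree cover followed by a sparse completion comes from Cheriyan and Thurimella [8]. It remains to preserve the value of a $b$-matching problem, for all relevant degree vectors $b$ at once.

**Preserving $b$-matchings.** The main difficulty is that a sampled solution violates its degree constraints, and a single missing edge may be very expensive. We therefore work with dual prices. By the triangle inequality, optimal prices are almost constant on nearby points with equal demands.

The constant part of the prices may be large, but it multiplies a degree error of mean zero. The remaining part is no larger than the diameter of a class. There are also few enough choices of the constant part for a union bound.

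### 1.3. Further related work

Sublinear algorithms for metric spaces go back to Indyk [16]; see [13] for later results on maximization problems. Among minimization problems, $(1\pm\varepsilon)$-estimates are known for the minimum spanning tree [11] and the $k$-NN graph [12]. The latter paper also gives a faster algorithm for small $k$, with an additive error proportional to the spanning tree cost. Recent work on metric TSP [1] and Steiner tree [22] obtains factors below 2 with subquadratically many queries. Estimating the cost of a minimum matching with relative error needs $\Omega(n^2)$ queries [2], whereas additive estimates of the earth mover's distance are possible in subquadratic time [3].

Given the entire metric, Kortsarz and Nutov [20] approximate the cheapest $k$-vertex-connected graph within $2+(k-1)/n$. Chalermsook et al. [6] estimate the $k$-edge-connected optimum within $2+\varepsilon$ in time nearly linear in the number of edges, which here is quadratic in $n$. Cheriyan and Vetta [9] bound these optima, up to a constant factor, by nearest neighbor and spanning tree costs. Together with [11, 12], this gives constant factor estimates in sublinear time for large $k$. We know of no earlier $(1\pm\varepsilon)$-estimate with $o(n^2)$ queries.

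Random landmarks are standard in distance oracles [24]. Cohen-Addad and Li [10] used concentration of optimal flow values to analyze ring sampling for capacitated clustering. There only the clients are sampled, whereas we sample both endpoints of every edge.

## 2. Preliminaries

### 2.1. Model of computation and tools

Let $X=\{1,\dots,n\}$ with $n\ge3$. A distance query or an arithmetic operation takes constant time. Distinct points may be at distance zero. We identify a graph $G$ with its edge set and write $c(G)$ for its total length in a metric $c$. We put $t_+=\max\{t,0\}$. The notation $\widetilde O_\varepsilon$ hides factors polynomial in $\log n$ and $1/\varepsilon$.

We use the following known results.

- *Mader's theorem* [21]. In an $\ell$-vertex-connected graph, call an edge critical if deleting it destroys $\ell$-vertex-connectivity. Every cycle of critical edges contains a vertex of degree exactly $\ell$.
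- *Gomory–Hu trees* [15]. Every graph has a laminar family of at most $n-1$ vertex sets whose cuts include a minimum $u$–$v$ cut for every pair $u,v$.
- *McDiarmid's inequality* [23]. Suppose a function of independent variables changes by at most $\gamma_i$ when the $i$th variable changes. It exceeds its mean by $t$ with probability at most $\exp(-2t^2/\sum_i\gamma_i^2)$. The same holds for the lower tail.

### 2.2. Examples of design problems

The next two lemmas adapt arguments of Cheriyan and Thurimella [8].

**Lemma 2.1.** *Let $H$ have minimum degree at least $\kappa$. Suppose every edge of $J\subseteq H$ lies in a cut of size at most $\kappa$ and has both endpoints of degree greater than $\kappa$. Then $J$ is covered by at most $10n/\kappa$ cuts of size at most $\kappa$.*

*Proof.* For each $uv\in J$, select a minimum $u$–$v$ cut from a Gomory–Hu family. It has size at most $\kappa$, so neither side is a single vertex. If $\kappa\le6$, the bound $n-1$ suffices. Assume $\kappa\ge7$.

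At least $t(\kappa+1-t)$ edges leave any set of $t$ vertices. Hence every selected set has at least $\kappa$ vertices. The inclusion forest of these sets therefore has at most $n/\kappa$ leaves and at most $n/\kappa$ nodes with several children. The nodes with one child form at most $2n/\kappa$ chains.

Cut each chain into consecutive triples, leaving at most two nodes over. For a triple, let $U$ be its largest set and $U'$ the child of its smallest set. The set $U\setminus U'$ has at least three vertices and at most $2\kappa$ outgoing edges. Since $3(\kappa-2)>2\kappa$, it has at least $\kappa-1$ vertices. These differences are disjoint. So the number of selected sets is at most $6n/\kappa+3n/(\kappa-1)\le10n/\kappa$. ∎

**Lemma 2.2.** *Let $\kappa<n$. Minimum degree at least $\kappa$ is a $(\kappa,0)$-design problem. Adding one of the following requirements gives a $(\kappa,a)$-design problem:*

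- *(a) $\ell$-vertex-connectivity, where $\ell\le\kappa$, with $a=1$;*
- *(b) $r(u,v)$ edge-disjoint paths between each pair $u,v$, where $r(u,v)\le\kappa$, with $a=10$;*
- *(c) containing a member of a given nonempty family of graphs with at most $an$ edges each, such as a Hamilton cycle.*

*Proof.* Only condition 3 in cases (a) and (b) needs an argument. Take an inclusion-minimal $J\subseteq H\setminus G$ with $G\cup J\in\mathcal P$. All endpoints of $J$ have degree greater than $\kappa$ in $G\cup J$.

In case (a), every edge of $J$ is critical, so $J$ is a forest by Mader's theorem. In case (b), every edge of $J$ lies in a cut of $G\cup J$ of size at most $\kappa$. Lemma 2.1 gives $|J|\le10n$. ∎

## 3. Constructing the coreset in $O(n^2\log n/k)$ time

We use the parameters
$$s=\Big\lceil\frac{6n\ln n}k\Big\rceil,\qquad N=2s(1+\log_2n)+\frac{3an}{\varepsilon^2k},\qquad q=\Big\lceil\frac{3\ln n}\varepsilon\Big\rceil,\qquad w=\frac{\varepsilon^2n}{2000\,qN\ln n}.$$
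The points may carry one of two colors. Colors are needed only for Theorem 1.4.

> **NetworkCoreset**$(n,k,a,\varepsilon)$
>
> 1. Draw $s$ landmarks independently and uniformly from $X$.
> 2. For each $v$, find its nearest landmark $\lambda(v)$ and set $\rho_v=d(v,\lambda(v))$. Let $R=\sum_v\rho_v$ and $\bar\rho=R/n$.
> 3. Let the *level* $j_v$ be the least integer $j\ge0$ with $\rho_v\le2^j\bar\rho$.
> 4. Every $v$ with $2^{j_v}>\varepsilon^2k/a$ forms its own *class*, with center $v$ and radius $\tau_v=0$.
> 5. Partition the other points into classes by landmark, level and color. The class of $v$ has center $\lambda(v)$ and radius $\tau_v=2^{j_v}\bar\rho$.
> 6. List each class in increasing order. Cut a class of level $j$ into consecutive *groups* of $\max\{1,\lfloor w/2^j\rfloor\}$ points; the last may be smaller.
> 7. Independently for each group, choose a uniformly random member, and let $\pi$ map the whole group to it. **Return** $\pi$.

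The running time is $O(ns)=O(n^2\log n/k)$.

The definition of the levels gives $\sum_v2^{j_v}\le3n$. Hence Step 4 creates at most $3an/(\varepsilon^2k)$ classes, and there are at most $N$ classes in total. The number $m$ of groups satisfies
$$m\le N+\sum_v\frac{2\cdot2^{j_v}}w\le N+\frac{6n}w=O\Big(\frac{a\log^4n}{\varepsilon^5}\cdot\frac nk\Big).\tag{3.1}$$

Write $\tau_g$ for the radius of the class containing a group $g$. By construction,
$$\sum_v\tau_v\le3R,\qquad \tau_v\le\tau^*:=\frac{\varepsilon^2k\bar\rho}a,\qquad w\le\frac{\varepsilon^2k}{2000\ln n}.\tag{3.2}$$
Every group with at least two points satisfies
$$|g|\le w,\qquad |g|\,\tau_g\le w\bar\rho.\tag{3.3}$$

If $R=0$ or $w<1$, then $d_\pi=d$. Whenever we compare $d$ with $d_\pi$, we may therefore assume $R>0$ and $w\ge1$.

**Lemma 3.1.** *With probability at least $1-n^{-2}$, for every $\kappa\ge k$, every graph $G$ of minimum degree at least $\kappa$ has $d(G)\ge\kappa R/4$.*

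*Proof.* The landmarks miss the $\lceil k/2\rceil$ nearest neighbors of a given point with probability at most $(1-k/(2n))^s\le n^{-3}$. Suppose this happens for no point. Then each $v$ has fewer than $k/2$ other points at distance less than $\rho_v$. So $v$ is incident to at least $\kappa/2$ edges of $G$ of length at least $\rho_v$. Summing over $v$ counts each edge at most twice. ∎

## 4. The coreset preserves the values of $b$-matchings

Throughout this section the landmarks are fixed, and only Step 7 is random. We also fix an integer $\kappa$ with $k\le\kappa<n$ and a number $\Theta>0$. Finally, we fix a set $E$ of pairs such that membership of $uv$ in $E$ depends only on the classes of $u$ and $v$. Put
$$K=\kappa+1\le\min\{n,2\kappa\},\qquad W=\kappa R.$$

A *placement* is a map $\omega:X\to X$ that sends each point into its own class. Both $\pi$ and the identity are placements. For $c=d_\omega$ and $u,v$ in one class, the triangle inequality gives
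$$|c(u,p)-c(v,p)|\le2\tau_v\quad\text{for all }p.\tag{4.1}$$
Likewise, changing $\omega(v)$ changes each distance at $v$ by at most $2\tau_v$.

For $x\in[0,1]^E$, write $x(v)=\sum_ux_{uv}$, where $x$ is zero outside $E$. For $b\in\{0,\dots,K\}^X$, define
$$M_c(b)=\max\Big\{\sum_{e\in E}(\Theta-c(e))x_e:\ x\in[0,1]^E,\ x(v)\le b_v\text{ for all }v\Big\}.$$
By linear programming duality, $M_c(b)$ is the minimum over $y\in[0,\Theta]^X$ of
$$D_c(b,y)=\sum_vb_vy_v+\sum_{uv\in E}\big(\Theta-c(u,v)-y_u-y_v\big)_+.\tag{4.2}$$

### 4.1. Optimal prices are almost constant

**Lemma 4.1.** *Let $c=d_\omega$ for a placement $\omega$. Some minimizer $y$ of (4.2) satisfies $|y_u-y_v|\le2\tau_v$ whenever $u,v$ lie in one class and $b_u=b_v$.*

*Proof.* Choose a minimizer with the least $\sum_vy_v^2$. Suppose that $\delta=(y_u-y_v-2\tau_v)/2>0$ for such a pair. Decrease $y_u$ by $\delta$ and increase $y_v$ by $\delta$. The linear part of (4.2) and the term of $uv$ do not change.

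For any other point $p$, either both $up$ and $vp$ lie in $E$, or neither does. In the first case, write their terms as $\alpha_+$ and $\beta_+$. By (4.1), $\beta-\alpha\ge2\delta$. Convexity gives $(\alpha+\delta)_++(\beta-\delta)_+\le\alpha_++\beta_+$. The new vector is thus a minimizer with a smaller sum of squares, a contradiction. ∎

### 4.2. Degree vectors with few steps

A *layout* divides each class, in the order of Step 6, into at most $q$ intervals. A *step vector* is a vector $b\in\{0,\dots,K\}^X$ that is constant on the intervals of some layout. The next lemma is the core of the analysis.

**Lemma 4.2.** *With probability at least $1-n^{-3}$, every step vector $b$ satisfies*
$$|M_{d_\pi}(b)-M_d(b)|\le3\varepsilon W+3\Theta/n^4.$$

*Proof.* Fix a layout and a vector $b$ that is constant on its intervals.

*Step 1: aligning the groups with the layout.* At most $qN$ groups meet more than one interval. Let $\omega$ be the identity on these groups and agree with $\pi$ elsewhere. Let $c=d_\omega$. Feasible solutions have degrees at most $K$, so (3.3) gives
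$$|M_{d_\pi}(b)-M_c(b)|\le qN\cdot2Kw\bar\rho\le\varepsilon W.\tag{4.3}$$

For this layout, regard those groups as split into singletons. Every group now lies in one interval, and $\omega$ sends it to an independent uniform member $\omega(g)$. For distinct groups $g,h$ and any function $f$ on pairs,
$$\mathbf E\sum_{u\in g,\,v\in h}f(\omega(u),\omega(v))=\sum_{u\in g,\,v\in h}f(u,v).\tag{4.4}$$

*Step 2: an upper bound in expectation.* Take $y$ from Lemma 4.1 for the metric $d$, and set $y'_v=y_{\omega(v)}$. Compare $D_c(b,y')$ with $D_d(b,y)$.

The linear parts agree in expectation, because $b$ is constant on groups. By (4.4), so do the terms between distinct groups. A term inside a group $g$ changes by at most $6\tau_g$, since the distance and the two prices each change by at most $2\tau_g$. Therefore
$$\mathbf E\,M_c(b)\le M_d(b)+\sum_g\binom{|g|}2\,6\tau_g\le M_d(b)+9wR\le M_d(b)+\varepsilon W.\tag{4.5}$$

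*Step 3: separating the large part of the prices.* Let $Y\in[0,\Theta]^X$ be constant on intervals. For $z\in[0,1]^E$, define
$$L(z,Y)=\sum_{e\in E}(\Theta-c(e))z_e+\sum_vY_v\big(b_v-z(v)\big)-\sum_v2\tau_v\big(z(v)-b_v\big)_+,$$
and let
$$\Psi(Y)=\max\{L(z,Y):z\in[0,1]^E,\ z(v)\le2K\text{ for all }v\}.$$

Take $y$ from Lemma 4.1 for the metric $c$, and let $Y$ equal the minimum of $y$ on each interval. Then $0\le y_v-Y_v\le2\tau_v$. For every $z\in[0,1]^E$,
$$M_c(b)=D_c(b,y)\ge\sum_e(\Theta-c(e))z_e+\sum_vy_v(b_v-z(v))\ge L(z,Y).$$

Let $\mathcal Y$ be the set of vectors in $[0,\Theta]^X$ that are constant on intervals and whose entries are multiples of $\Theta/n^6$. Since $|b_v-z(v)|\le n$, rounding $Y$ into $\mathcal Y$ changes $L$ by at most $\Theta/n^4$. Thus, for every outcome of the sampling,
$$M_c(b)\ge\min_{Y\in\mathcal Y}\Psi(Y)-\Theta/n^4.\tag{4.6}$$

*Step 4: a lower bound in expectation.* Fix $Y\in\mathcal Y$ and an optimal solution $x$ for $M_d(b)$. Set $z_{uv}=x_{\omega(u)\omega(v)}$ if $u,v$ lie in different groups, and $z_{uv}=x_{uv}$ otherwise. By our assumption on $E$, the vector $z$ is supported on $E$.

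Distances inside groups are zero under $c$. Hence, by (4.4), the first sum in $L(z,Y)$ has expectation at least $M_d(b)$. Since $Y$ is constant on groups, the second sum has expectation $\sum_vY_v(b_v-x(v))\ge0$.

For the third sum, let $v\in g$ and condition on $\omega(g)=p$. Then $z(v)\le w+Z$, where
$$Z=\sum_{h\ne g}|h|\,x_{p\,\omega(h)}.$$
This is a sum of independent variables in $[0,w]$, and $\mathbf EZ\le x(p)\le b_p=b_v\le K$. Its variance is at most $wK$. By (3.2),
$$\mathbf E\,(z(v)-b_v)_+\le w+\sqrt{wK}\le\varepsilon\kappa/6.$$
Since $\sum_v\tau_v\le3R$, we obtain $\mathbf E\,L(z,Y)\ge M_d(b)-\varepsilon W$.

The Chernoff bound gives $\mathbf{Pr}[Z\ge3K/2]\le e^{-K/(12w)}\le n^{-7}$, and $w\le K/2$. So $z$ is feasible in the definition of $\Psi(Y)$ except with probability $n^{-6}$. We always have $\Psi(Y)\ge0$ and $L(z,Y)\le2\Theta n^2$. It follows that
$$\mathbf E\,\Psi(Y)\ge M_d(b)-\varepsilon W-2\Theta/n^4.\tag{4.7}$$

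*Step 5: concentration.* Both $M_c(b)$ and $\Psi(Y)$ are maxima over fixed sets of vectors with degrees at most $2K\le4\kappa$. Changing $\omega(g)$ therefore changes either quantity by at most $8\kappa|g|\tau_g$. Singleton groups involve no randomness. By (3.2) and (3.3),
$$\sum_{|g|\ge2}(8\kappa|g|\tau_g)^2\le64\kappa^2\cdot w\bar\rho\cdot3R=192\,wW^2/n.$$
By McDiarmid's inequality, a deviation of $\varepsilon W$ in a given direction has probability at most $\exp(-\varepsilon^2n/(96w))\le n^{-20qN}$.

A layout, a vector $b$ and a vector $Y$ are specified by a length and two values for each interval. The number of such triples is at most $\big((n+1)^2(n^6+1)\big)^{qN}\le n^{11qN}$. So, with probability at least $1-n^{-3}$, no $M_c(b)$ exceeds its mean by $\varepsilon W$ and no $\Psi(Y)$ falls $\varepsilon W$ below its mean. The lemma follows from (4.3) and (4.5)–(4.7). ∎

### 4.3. Arbitrary degree vectors

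**Lemma 4.3.** *Suppose the conclusion of Lemma 4.2 holds. Then every $b\in\{0,\dots,K\}^X$ satisfies*
$$|M_{d_\pi}(b)-M_d(b)|\le3\varepsilon W+3\Theta/n^4+(2\varepsilon\Theta+8\tau^*)\,\mu,\qquad\text{where }\mu=\sum_v(K-b_v).$$

*Proof.* Call $K-b_v$ the *gap* of $v$. We turn $b$ into a step vector while changing $M_c(b)$ by at most $(\varepsilon\Theta+4\tau^*)\mu$, for both $c=d$ and $c=d_\pi$.

First round each positive gap up to the next number of the form $\min\{K,\lfloor(1+\varepsilon)^i\rfloor\}$. Each gap grows by a factor of at most $1+\varepsilon$, and at most $q$ distinct gaps remain. By (4.2), $M_c$ changes by at most $\varepsilon\Theta\mu$.

Next consider exchanging the values $b_u>b_v$ of two points in one class. Given a feasible $x$, let $t=(x(u)-b_v)_+\le b_u-b_v$. If $t>0$, then
$$\sum_{p\ne u,v}(x_{up}-x_{vp})=x(u)-x(v)\ge t.$$
We can thus move total weight $t$ from pairs $up$ to pairs $vp$, moving at most $(x_{up}-x_{vp})_+$ for each $p$. The result is feasible after the exchange. By (4.1), its value has dropped by at most $2\tau^*t$. By symmetry, the exchange changes $M_c$ by at most $2\tau^*(b_u-b_v)$.

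Now sort the gaps in each class by repeatedly exchanging the largest unplaced gap into its final position. Each exchange changes $M_c$ by at most $2\tau^*$ times the gap being placed. The total change is at most $2\tau^*(1+\varepsilon)\mu\le4\tau^*\mu$. The sorted vector is a step vector, so Lemma 4.2 applies to it. ∎

## 5. From $b$-matchings to design problems: proof of Theorem 1.2

Fix $\kappa$ with $k\le\kappa<n$, and let $\theta=\varepsilon\kappa\bar\rho/a$. Then $an\theta=\varepsilon W$ and $\tau^*\le\varepsilon\theta$. Call a pair *short* if the centers of its two classes are at distance at most $\theta$, and *long* otherwise. We apply Section 4 with $\Theta=4\theta$ and with $E$ the set of short pairs. Neither choice depends on the design problem.

Let $c,c'$ be the metrics $d,d_\pi$ in either order. In both, the length of a pair differs from the distance of its centers by at most $2\tau^*$. Hence
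$$c'(e)\le2\theta\ \text{ for short }e,\qquad c(e)\ge\theta/2\ \text{ and }\ c'(e)\le(1+8\varepsilon)c(e)\ \text{ for long }e.\tag{5.1}$$

**Lemma 5.1.** *If the conclusion of Lemma 4.2 holds, then every $(\kappa,a)$-design problem $\mathcal P$ satisfies*
$$\mathtt{opt}_{\mathcal P}(c')\le(1+72\varepsilon)\,\mathtt{opt}_{\mathcal P}(c)+14\varepsilon W.$$

*Proof.* Let $G^*\in\mathcal P$ be optimal for $c$, and let $F^*$ be its set of long edges.

*Bounding the degrees.* We use a shortcutting argument in the spirit of [4]. Among graphs that contain $F^*$ and have minimum degree at least $\kappa$, choose $G$ of least $c$-cost, and subject to that with the fewest edges. Then $c(G)\le c(G^*)$, although $G$ need not lie in $\mathcal P$.

We claim that $G\setminus F^*$ has maximum degree at most $K$. Suppose that $v$ has at least $\kappa+2$ neighbors in $G\setminus F^*$, and let $u$ be one of them. The degree of $u$ in $G$ is exactly $\kappa$, since otherwise $uv$ could be deleted. So another such neighbor $u'$ is not adjacent to $u$. Replace $uv$ and $u'v$ by $uu'$. All degrees remain at least $\kappa$, the cost does not increase, and the number of edges drops. This contradicts the choice of $G$.

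Let $F\supseteq F^*$ be the long edges of $G$, and let $S$ be its short edges. Put $b_v=\deg_S(v)\le K$. Then $K-b_v\le\deg_F(v)+1$. By (5.1), the quantity $\mu$ of Lemma 4.3 satisfies
$$\theta\mu\le\theta(2|F|+n)\le4c(F)+\varepsilon W.$$

*Replacing the short edges.* The set $S$ is feasible for $M_c(b)$. Lemma 4.3 gives
$$M_{c'}(b)\ge\Theta|S|-c(S)-8\varepsilon W-64\varepsilon c(F).$$
Apart from the bounds $0\le x_e\le1$, the program has $n$ constraints. An optimal extreme point thus has at most $n$ fractional coordinates. Dropping them loses at most $n\Theta\le4\varepsilon W$. We obtain $S'\subseteq E$ with $\deg_{S'}(v)\le b_v$ for all $v$ and
$$c'(S')+\Theta(|S|-|S'|)\le c(S)+12\varepsilon W+64\varepsilon c(F).\tag{5.2}$$

For each $v$, add $b_v-\deg_{S'}(v)$ edges of $S\setminus S'$ incident to $v$. These exist because $\deg_S(v)=b_v$. In total we add at most $2(|S|-|S'|)$ edges, each of $c'$-length at most $\Theta/2$. The resulting set $S''$ has degree at least $b_v$ at every $v$, and $c'(S'')$ is at most the left side of (5.2).

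*Restoring feasibility.* The graph $F\cup S''$ has minimum degree at least $\kappa$. It is a subgraph of $F\cup E$, which contains $G^*$ and therefore belongs to $\mathcal P$. By Definition 1.1, at most $an$ short edges complete it to a member of $\mathcal P$. They cost at most $2an\theta=2\varepsilon W$. Altogether,
$$\mathtt{opt}_{\mathcal P}(c')\le(1+8\varepsilon)c(F)+c(S)+64\varepsilon c(F)+14\varepsilon W\le(1+72\varepsilon)c(G^*)+14\varepsilon W.\qquad∎$$

*Proof of Theorem 1.2.* With probability at least $1-1/n$, the conclusion of Lemma 3.1 holds, and that of Lemma 4.2 holds for every $\kappa$. In that event $W\le4\,\mathtt{opt}_{\mathcal P}(d)$ for every $(\kappa,a)$-design problem $\mathcal P$. Applying Lemma 5.1 in both directions gives
$$|\mathtt{opt}_{\mathcal P}(d_\pi)-\mathtt{opt}_{\mathcal P}(d)|\le128\varepsilon\cdot\mathtt{opt}_{\mathcal P}(d).$$
We run NetworkCoreset with $\varepsilon/128$ in place of $\varepsilon$. The size bound is (3.1). ∎

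## 6. Evaluating the coreset in $\widetilde O_\varepsilon(n^2/k)$ time

We use two randomized algorithms for graphs on $m$ vertices. A minimum cut can be computed in $\widetilde O(m^2)$ time [18]. A minimum cost flow with integer data bounded by $B$ can be computed in $\widetilde O(m^2\log^2B)$ time [5, Theorem 1.4]. With logarithmically many repetitions, all calls succeed with probability at least $0.99$.

It suffices to achieve relative error $O(\varepsilon)$ and then rescale $\varepsilon$. We may assume that $n$ exceeds a large constant.

### 6.1. Optimal transport: proof of Theorem 1.4

Let $T(c)$ be the least $c$-cost of a $k$-regular red-blue graph. Run NetworkCoreset with $a=1$ and the given colors. Put $\kappa=k$, and assume the conclusion of Lemma 3.1, so that $W\le4T(d)$. Evaluating a $d$-optimal graph under $d_\pi$ shows that, for every outcome of Step 7,
$$T(d_\pi)\le T(d)+2k\sum_v\tau_v\le25\,T(d).$$

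Apply Lemma 4.2 with $E$ the set of red-blue pairs, $\Theta=26\,T(d)$ and $b\equiv k$. Since $E$ is bipartite, the program $M_c(b)$ has an integral optimum. For $c\in\{d,d_\pi\}$ we have $\Theta>T(c)$, so this optimum is $k$-regular and $M_c(b)=\Theta kn/2-T(c)$. Therefore
$$|T(d_\pi)-T(d)|\le(12\varepsilon+78/n^4)\,T(d)=O(\varepsilon)\,T(d).$$
The last step uses $\varepsilon\ge1/n$, which follows from $w\ge1$.

To compute $T(d_\pi)$, form a flow problem on the groups. A red group $g$ has supply $k|g|$ and a blue group $h$ has demand $k|h|$. The arc $gh$ has capacity $|g||h|$ and cost $d(\pi(g),\pi(h))$. Every $k$-regular red-blue graph gives a flow of the same cost. Conversely, spreading the flow of each arc evenly gives a fractional $k$-regular graph. By integrality, the minimum cost is $T(d_\pi)$.

It remains to make the costs integral. By binary search, find the least arc cost $\beta$ such that the arcs of cost at most $\beta$ support a feasible flow. Then $\beta\le T(d_\pi)\le n^2\beta$. If $\beta=0$, return zero. Otherwise delete the arcs of cost above $n^2\beta$ and round the other costs up to multiples of $\varepsilon\beta/n^2$. This changes the optimum by at most $\varepsilon\beta$.

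The total time is $\widetilde O_\varepsilon(n^2/k+m^2)$, and $m^2\le nm=\widetilde O_\varepsilon(n^2/k)$. ∎

### 6.2. Edge connectivity: proof of Theorem 1.5

Construct the coreset with $a=10$. For large enough $C_0$, (3.1) gives $m^2\le\varepsilon k/100$. Groups have at most $k$ points, so $m\ge n/k$.

Consider the following program, with one variable for each pair of distinct groups. Here $\delta(\mathcal U)$ is the set of pairs with exactly one group in $\mathcal U$.
$$\begin{aligned}
Q=\min\ \ &\textstyle\sum_{gh}d(\pi(g),\pi(h))\,z_{gh}\\
\text{subject to}\ \ &z(\delta(\{g\}))\ge|g|(k+1-|g|)&&\text{for each group }g,\\
&z(\delta(\mathcal U))\ge k&&\text{for each nonempty proper set }\mathcal U\text{ of groups},\\
&0\le z_{gh}\le|g||h|.
\end{aligned}$$
Let $\Delta$ be the diameter of $d_\pi$. A feasible $z$ supports a flow of value $k$ between two groups at distance $\Delta$. Hence $Q\ge k\Delta$.

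**Lemma 6.1.** *The cheapest $k$-edge-connected graph under $d_\pi$ has cost between $Q$ and $(1+O(\varepsilon))Q$.*

*Proof.* Counting the edges between groups turns a $k$-edge-connected graph into a feasible $z$ of the same cost.

For the converse, take an optimal $z$. Make each group a clique, at no cost. Between $g$ and $h$, place $\lceil z_{gh}\rceil$ edges so that the degrees on each side differ by at most one. A bipartite graph that minimizes the sum of squared degrees has this property. As $h$ varies, assign the larger degrees to the points of $g$ in cyclic order. Then total degrees within $g$ also differ by at most one. The resulting graph $G$ has minimum degree at least $k$.

We claim that every cut of $G$ has at least $k-m-2$ edges. Consider a cut $(A,A')$ with fewer than $k$ edges. Assign each group to a side containing at least half its points, and call its points on the other side *stray*. Let $\nu_g$ be their number and $\nu=\sum_g\nu_g$. The cut constraints imply $\nu\ge1$. The cliques contribute at least $\sum_g\nu_g^2\ge\nu^2/m$ cut edges, so $\nu\le\sqrt{km}\le k/10$.

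Pair the stray points with distinct non-stray points of their own groups. Consider such a pair $u\in A$, $v\in A'$. In each group, the numbers of neighbors of $u$ and $v$ differ by at most one. So the neighbors of $u$ in groups assigned to $A'$, and those of $v$ in groups assigned to $A$, number at least $k-m$ in total. All but at most $\nu$ of them give cut edges.

If $\nu\ge2$, two pairs give at least $2(k-m-\nu)-4\ge k$ cut edges, a contradiction. Thus $\nu=1$, and the cut has at least $k-m-2$ edges.

Now add a minimal set $J$ of edges that makes $G$ $k$-edge-connected. By Lemma 2.1, $J$ is covered by at most $10m$ cuts of $G\cup J$ of size $k$. By the claim, each contains at most $m+2$ edges of $J$. The rounding and the set $J$ together add $O(m^2)$ edges. Their cost is $O(m^2\Delta)=O(\varepsilon Q)$. ∎

We solve the program by Fleischer's method for covering problems with upper bounds [14], and include the analysis for completeness.

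**Lemma 6.2.** *The value $Q$ can be approximated within $1+O(\varepsilon)$ in $\widetilde O_\varepsilon(m^4)$ time.*

*Proof.* We may assume $\Delta>0$. Add $\varepsilon\Delta/n^2$ to every cost, which changes $Q$ by at most $\varepsilon\Delta$. Write the new program as
$$\min\{c\cdot z:\ 0\le z\le\bar z,\ z(C)\ge r_C\text{ for all }C\}.$$
Let $z^*$ be optimal, and let $Q$ now denote its value. We have $0<c_e\le Q$ and $\bar z_e\le n^2$.

Start with $x_e=1/c_e$ and $\alpha=\min_ex_e/\bar z_e$. While $\Lambda:=c\cdot x<n^{2/\varepsilon}$, form $z=\min\{x/\alpha,\bar z\}$ coordinatewise and do one of the following.

- If $z$ is feasible, record its cost and multiply $\alpha$ by $1+\varepsilon$.
- Otherwise take a violated constraint $C$. Let $C'=\{e\in C:z_e<\bar z_e\}$ and $\gamma=\min_{e\in C'}c_e$. Multiply $x_e$ by $1+\varepsilon\gamma/c_e$ for each $e\in C'$.

The first vector tested is $\bar z$, which is feasible. In particular, $C'$ is never empty. Return the least recorded cost $Q'$. After the first iteration we always have $Q\le Q'\le(1+\varepsilon)\Lambda/\alpha$.

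In an update of $x$, put $r=r_C-\bar z(C\setminus C')$. Then $x(C')<\alpha r$ and $z^*(C')\ge r$. Hence $\ln\Lambda$ grows by at most $\varepsilon(1+\varepsilon)\gamma r/Q'$. The potential $\Phi=\sum_ec_ez^*_e\ln(c_ex_e)$ grows by at least $\gamma r\ln(1+\varepsilon)$.

Initially $\Phi=0$ and $\Lambda\le n^2$, and we always have $\Phi\le Q\ln\Lambda$. At termination, therefore,
$$(1-\varepsilon)\ln\Lambda\le\frac{\varepsilon(1+\varepsilon)}{\ln(1+\varepsilon)}\cdot\frac Q{Q'}\cdot\ln\Lambda.$$
This gives $Q'\le(1+O(\varepsilon))Q$.

Each update multiplies some $c_ex_e$ by $1+\varepsilon$, so there are $O(m^2\varepsilon^{-2}\log n)$ updates. The value $\alpha$ stays between $1/(Qn^2)$ and $(1+\varepsilon)\Lambda/Q$, so it increases $O(\varepsilon^{-2}\log n)$ times. Each iteration checks $m$ degree constraints and computes one minimum cut. ∎

Since $m^4\le km^2=\widetilde O_\varepsilon(n^2/k)$, Theorem 1.5 follows from Theorem 1.2 and Lemmas 2.2, 6.1 and 6.2. ∎

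## 7. Lower bounds: proof of Theorem 1.6

A *cluster metric* has distance 0 inside the parts of a partition and distance 1 between parts. For $n=t(k+1)$, the *balanced* instance has $t$ clusters of size $k+1$. We use two results of Czumaj and Sohler. When the points are randomly relabeled, $\Omega(n^2/k)$ queries are needed to distinguish the balanced instance, with probability $\frac56$, from either of the following:

- **(I)** one cluster is split into parts of sizes $k$ and $1$ [12, Section 5.3];
- **(II)** two clusters have sizes $k+1\pm\sqrt k$, where $k$ is a square and $t\ge3$ [12, Lemma 6.2 with $r=1$].

Taking the median of constantly many runs raises an estimator's success probability from $\frac23$ to $\frac56$.

*The size bound.* In the balanced instance, minimum degree $k$ costs zero, and minimum degree $k$ with connectivity costs $t-1$. Both are $(k,1)$-design problems. For any $\pi$, the metric $d_\pi$ is a cluster metric with $t'\le|\pi(X)|$ clusters. If $\pi$ preserves the first optimum, all these clusters have more than $k$ points. The second optimum is then $t'-1$. Hence $t'-1\ge(1-\varepsilon)(t-1)$, and so $|\pi(X)|\ge(1-\varepsilon)t$.

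*Part (a).* The optimum is zero in the balanced instance and positive in (I).

*Part (b).* Take the same two instances with $n/2$ points and clusters of size $k$. Replace each point by a red and a blue copy. The optimum is again zero in the first instance and positive in the second.

*Part (c).* In the balanced instance, make each cluster a clique and join consecutive clusters by matchings of size $k$. This graph is $k$-vertex-connected, hence $k$-edge-connected, and it costs at most $n$.

In (II), every point of the small cluster needs $\sqrt k$ edges leaving that cluster. The cost is therefore at least $(k+1-\sqrt k)\sqrt k\ge k^{3/2}/2\ge4n$. An estimate within $1\pm\frac12$ separates the two cases. ∎

## References

[1] A. Azarmehr and S. Behnezhad. Metric TSP in sublinear time: Breaking two approximation. arXiv:2611.04283, 2026.

[2] M. Bădoiu, A. Czumaj, P. Indyk, and C. Sohler. Facility location in sublinear time. *ICALP*, 2005.

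[3] L. Beretta and A. Rubinstein. Approximate earth mover's distance in truly-subquadratic time. *STOC*, 2024.

[4] D. Bienstock, E. F. Brickell, and C. L. Monma. On the structure of minimum-weight $k$-connected spanning networks. *SIAM Journal on Discrete Mathematics*, 3, 1990.

[5] J. van den Brand, Y. T. Lee, Y. P. Liu, T. Saranurak, A. Sidford, Z. Song, and D. Wang. Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. *STOC*, 2021. arXiv:2101.05719.

[6] P. Chalermsook, C.-C. Huang, D. Nanongkai, T. Saranurak, P. Sukprasert, and S. Yingchareonthawornchai. Approximating $k$-edge-connected spanning subgraphs via a near-linear time LP solver. *ICALP*, 2022.

[7] K. Chen. On coresets for $k$-median and $k$-means clustering in metric and Euclidean spaces and their applications. *SIAM Journal on Computing*, 39, 2009.

[8] J. Cheriyan and R. Thurimella. Approximating minimum-size $k$-connected spanning subgraphs via matching. *SIAM Journal on Computing*, 30, 2000.

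[9] J. Cheriyan and A. Vetta. Approximation algorithms for network design with metric costs. *STOC*, 2005.

[10] V. Cohen-Addad and J. Li. On the fixed-parameter tractability of capacitated clustering. *ICALP*, 2019.

[11] A. Czumaj and C. Sohler. Estimating the weight of metric minimum spanning trees in sublinear time. *SIAM Journal on Computing*, 39, 2009.

[12] A. Czumaj and C. Sohler. Sublinear time approximation of the cost of a metric $k$-nearest neighbor graph. Preliminary version in *SODA*, pp. 2973–2992, 2020. Numbering refers to the full version.

[13] H. Esfandiari and M. Mitzenmacher. Metric sublinear algorithms via linear sampling. *FOCS*, 2018.

[14] L. Fleischer. A fast approximation scheme for fractional covering problems with variable upper bounds. *SODA*, 2004.

[15] R. E. Gomory and T. C. Hu. Multi-terminal network flows. *Journal of the Society for Industrial and Applied Mathematics*, 9, 1961.

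[16] P. Indyk. Sublinear time algorithms for metric space problems. *STOC*, 1999.

[17] T. Jebara, J. Wang, and S.-F. Chang. Graph construction and $b$-matching for semi-supervised learning. *ICML*, 2009.

[18] D. R. Karger and C. Stein. A new approach to the minimum cut problem. *Journal of the ACM*, 43, 1996.

[19] J. Korman and R. J. McCann. Optimal transportation with capacity constraints. *Transactions of the American Mathematical Society*, 367, 2015.

[20] G. Kortsarz and Z. Nutov. Approximating node connectivity problems via set covers. *Algorithmica*, 37, 2003.

[21] W. Mader. Ecken vom Grad $n$ in minimalen $n$-fach zusammenhängenden Graphen. *Archiv der Mathematik*, 23, 1972.

[22] S. Mahabadi, M. Roghani, J. Tarnawski, and A. Vakilian. Tight bounds for sublinear metric Steiner tree. arXiv:2611.11986, 2026.

[23] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

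[24] M. Thorup and U. Zwick. Approximate distance oracles. *Journal of the ACM*, 52, 2005.

[25] L. Yang. Building $k$-connected neighborhood graphs for isometric data embedding. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 28, 2006.
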